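# Near-Optimal Control of Bounded-Degree Multi-hop Wireless Networks Whose Nodes Fail at a Constant Rate

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask whether a multi-hop wireless network can operate close to capacity while its nodes keep failing. In every slot, each node is seized by an adversary independently with probability $p$. The adversary rewrites the node's memory and controls its radio, and no fault is signalled. We consider static, connected, slot-synchronous networks of $N$ nodes with bounded node and interference degrees. Each node has a read-only program and $O(\log N)$ bits of read-only configuration.

Our main result is a threshold theorem. Suppose that a slot is long enough for polynomially many symbols, and that the utilities are piecewise linear with polynomial-length descriptions. If $p\le\varepsilon^c$, with $c$ independent of $N$, then a distributed algorithm of polynomial complexity gives every flow a $1-\varepsilon$ fraction of its fault-free fair rate, less an arbitrarily small rounding term. Each symbol arrives intact with probability at least $1-\varepsilon$. No writable memory is protected, including the memory that holds data in transit. The guarantee holds from any initial state, after a transient of $2^{O(N)}$ slots. When the queues and the congestion controller are fault-free, we show that the throughput loss is $O(p)$, which is the best possible order.

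## I. Introduction

The theory of cross-layer control explains how much traffic a multi-hop wireless network can carry, and how to carry it. The back-pressure policy [2] attains the capacity region, but solves a generally NP-hard problem in every slot. Tassiulas [3] replaced that problem by a cheap step: pick a candidate schedule, compare it with the incumbent, and remember the better one. Distributed versions followed [1], [4], and CSMA algorithms [5], [6] reach the same goal with a local Markov chain. All these low-complexity methods depend on memory. A good schedule may take exponentially long to find, so it must be kept for exponentially long.

Eryilmaz, Ozdaglar, Shah and Modiano [1] asked how imperfect such a controller may be. Their guarantee degrades with $\sqrt{\psi/\delta}$, where $\psi$ is the probability that the network-wide comparison errs and $\delta$ is the probability of picking an optimal schedule. Their $\delta$ is exponentially small in the number $N$ of nodes, so $\psi$ must be exponentially small too. Yet in a large network of devices of fixed quality, some node misbehaves in almost every slot.

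Unreliable nodes also threaten the data. A relay that waits to decode a long codeword loses its memory before it finishes. A relay that does not decode lets errors accumulate along the route. Replicating the data wastes most of the capacity.

We show that a fixed level of node reliability suffices at every network size. Throughout, the network is static and slot-synchronous, its degrees are bounded, faults are independent, and each node has a small read-only configuration. There are three contributions.

First, we construct a network-wide controller from unreliable nodes. It has polynomial complexity, recovers from any state, and needs no slot counter. It loses its state with probability $p^{\Omega(N)}$ per update, which is rare enough to complete an exponential search.

Second, we apply it in the setting of [1], where the queues and the congestion controller are fault-free. The resulting loss is $O(p)$, uniformly in $N$ (Theorem 1).

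Third, and most importantly, we remove all protected writable memory (Theorem 2). With polynomially long slots and piecewise linear utilities, the network learns the fair allocation in $2^{O(N)}$ slots. It then delivers almost all of that allocation with polynomial delay, over routes of any length. The same unreliable nodes do all the encoding and decoding, and all control traffic is charged to the same links.

To our knowledge, no earlier scheduling or relaying scheme has such a guarantee. Work on imperfect scheduling treats inexact comparisons [1], [4] or sensing errors [7], rather than continuing corruption of memory. Coding schemes for long noisy routes [12]–[14] assume that the relays compute correctly. Reliable storage and computation with unreliable parts go back to von Neumann [8], and in one dimension to Tsirelson [9] (see [10] for a modern account) and Gács [11]. Gács's automaton has finitely many states per cell and needs no synchrony, so it is stronger than our controller in those respects. These works do not address the link capacity left for competing flows. Almost-everywhere agreement [15]–[17] tolerates permanent faults on specially chosen graphs, and [18] treats recurring state corruption on densely connected networks. Our topology may be as sparse as a path.

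We borrow several ideas:

- decoding by a search for a plausible fault set [16];
- king phases for agreement [19];
- self-stabilization by continual recomputation [20];
- iterated product codes [21], corrected at increasing spacings along a route [14];
- cyclic enumeration of schedules [22];
- an expensive inner scheme used only on short blocks [23].

Section II gives the model. Section III builds the components of the scheme from one communication primitive. Section IV proves the two theorems. Section V constructs the primitive.

## II. System Model and Goal

The network is a connected undirected graph $\mathcal G$ with $N\ge2$ nodes and $L$ links. Certain pairs of links *interfere*. Every node has at most $\Delta$ links, and every link interferes with at most $\Delta$ others. This includes primary and secondary interference on bounded-degree graphs. Unless stated otherwise, constants and $O(\cdot)$ terms depend only on $\Delta$.

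Let $\mathcal S$ be the family of *feasible allocations*, the sets of pairwise non-interfering links. The *capacity region* $\mathcal C$ consists of the rate vectors $\mathbf x=(x_v^{(d)})$, indexed by source and destination, that can be routed with link loads in $\mathrm{Conv}(\mathcal S)$. Each flow has a continuous, concave, non-decreasing utility, and $\mathcal U(\mathbf x)$ is their sum. A *fair allocation* $\mathbf x^\star$ maximizes $\mathcal U$ over $\mathcal C$. Both benchmarks refer to the network without faults.

Fix a walk around a spanning tree. Repeat some of its entries once, so that the number $n$ of entries is a power of two with $N\le n\le4N$. We call the entries *positions* $1,\dots,n$. A node *hosts* at most $2\Delta+2$ positions, and the first is its *home*. Consecutive positions have equal or adjacent hosts, and the walk crosses each link at most twice. Fix also a partition of the links into $\Delta+1$ feasible allocations, called *colors*.

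**Definition 1 (Distributed algorithm).** Each node has a deterministic read-only program and a read-only *configuration*. The configuration lists $N$, $L$, the node's number, its links and their colors, the links interfering with each of them, its positions, and the hosts of the adjacent positions. This takes $O(\log N)$ bits. All other memory is writable and initially arbitrary. In each slot a node reads its input, computes, and communicates with its neighbors. Slots are synchronized, but nodes are not told the slot number.

**Definition 2 (Faults).** Each node is *faulty* in each slot independently with probability $p$. An adversary who sees the past and present chooses a faulty node's memory contents and transmissions. It may also garble whatever is sent in that slot on the node's links, or on links that interfere with them. Faults are not signalled.

We consider two models for the data.

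**Definition 3 (Protected queues).** As in [1], node $v$ has a queue of length $Q_v^{(d)}[t]$ for each destination $d$, with $Q_d^{(d)}=0$. The queue receives $X_v^{(d)}[t]\in[0,M]$ new units in slot $t$, where $M\ge\Delta$. A link moves at most one unit per slot. Control messages use a separate channel, which is also subject to faults. Faults can suppress or misdirect transfers, but cannot create or destroy queued traffic. A node reads its queue lengths as input, and a queue length counts as one word.

**Definition 4 (Unprotected network).** A slot has $B$ mini-slots. In a mini-slot, a link can carry one symbol if no interfering link is active. Symbols belong to a field of size between $N+1$ and $2N$. Data and control share the mini-slots, and a fault affects everything stored at the node.

Each flow has numbered input ports at its source and output ports at its destination. In each slot the user offers a fresh symbol at each input port, for that slot only. The flow is *carried at rate $x$ with error $\varepsilon$* if at least $xB$ ports have the following property. Each symbol offered at the port appears at the matching output port, after a delay fixed for that port, with probability at least $1-\varepsilon$.

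A fault lasts for a whole slot, so long slots do not dilute it. Each node is faulty for a fraction $p$ of the time. Our goal is to approach $\mathbf x^\star$ with $p$ independent of $N$.

## III. Generic Cross-layer Scheme

The scheme has a control component and a regeneration component. Both are built from *procedures*, which run for a fixed number of steps on an interval of positions. At each step, a position computes its contents from the previous contents of itself and its two neighbors.

We start a fresh run of each procedure in every slot, and positions keep separate registers for the runs of each age. The update rule is then the same in every slot, so no slot counter is needed.

### A. Accounting for Faults

A *point* is a pair (position, slot). Point $(i,t)$ is *hit* if, in slot $t-1$ or $t$, there is a fault at an endpoint of a link of its host, or at an endpoint of a link interfering with one of these. A point that is not hit computes correctly. For some constant $D$, each point can be hit by at most $D$ (node, slot) pairs, and each pair hits at most $D$ points.

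**Definition 5 (Covers).** A *cover* of an event is a finite family $\mathcal A$ of nonempty finite sets of points with two properties. Whenever the event occurs, some $A\in\mathcal A$ is entirely hit. Moreover,
$$\sum_{A\in\mathcal A}C^{-|A|}\le1.\tag{1}$$
The event has *order $s$* if it has a cover with $|A|\ge s/C$ for all $A$. It is *local at $i$* if it has a cover in which every $A$ lies within $C|A|$ positions of $i$. It is *local at $i$ of order $s$* if one cover has both properties.

The constant $C$ may grow from one statement to the next, but never depends on $N$, $s$, $p$ or $\varepsilon$. Every event with a cover has order 1. An event of order $s$ whose cover lies in an interval of $O(s)$ positions is local at each of them. The covers that we construct for a run lie among the points of that run, and starting the run later shifts them in time.

**Lemma 1.**

(a) A union of $2^{O(s)}$ events of order $s$ has order $s$. If each is local at $i$ of order $s$, so is the union.

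(b) Let $I$ be an interval of $s$ positions, and let $E_i$ be local at $i$ for each $i\in I$. The event that at least $s/20$ of the $E_i$ occur is local of order $s$ at every position of $I$.

(c) If $h$ events have covers in pairwise disjoint sets of slots, the event that at least $h/2$ of them occur has order $h$.

(d) For some constant $C'$ and all $p\le1/C'$, the probability that some member of a given cover with at least $k$ points is entirely hit is at most $(C'p)^{\lceil k/D\rceil}$. In particular, an event with a cover has probability $O(p)$.

The proof is in the Appendix.

### B. EXCHANGE, REFRESH and AGREE

**Definition 6 (Exchange).** An *exchange* on $w$ consecutive positions is a procedure in which each position starts with one input symbol and ends with $w$ output symbols. The hit points determine a set of positions called *casualties*. If neither $i$ nor $j$ is a casualty, then the $i$th output of $j$ is the input of $i$. This includes $i=j$. The first and last points of a non-casualty are not hit.

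Symbols are only copied and compared, so the alphabet is arbitrary. The *cost* is a common bound on the number of steps, the symbols stored per point, and the operations per point.

**Proposition 1.** For every power of two $w\ge2$, there is an exchange of cost $w^{O(1)}$ for which "$i$ is a casualty" is local at $i$.

We prove this in Section V. Successive exchanges will occupy disjoint slots. An exchange is *sound* if it has at most $w/10$ casualties. By Lemma 1(b), being unsound is an event of order $w$.

The interval *holds* a value if at least $4w/5$ positions have it. In REFRESH, the positions exchange their values and each adopts the most frequent one received. If the exchange is sound, a held value is restored at every non-casualty.

AGREE has $w$ phases, each with two exchanges.

1. The positions exchange their values. Each notes the most frequent value received, and marks it *firm* if it came from at least $7w/10$ positions.
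2. The positions exchange their noted values and marks. Each reads its own pair from the output of this exchange. It adopts its own noted value if that is firm, and otherwise the noted value of the first position.

Vectors are treated coordinate by coordinate.

**Lemma 2.** Outside an event of order $w$, all exchanges of AGREE are sound, and all positions except the casualties of its last two exchanges end with the same vector. Any coordinate that was held at the start keeps its value.

*Proof:* Exclude the events that some exchange is unsound and that the first position is a casualty in every phase. Both have order $w$ by Lemma 1.

A value held at the start of a phase is firm at every non-casualty of the first exchange. It is therefore adopted by every position that is a casualty of neither exchange, and is held again.

Now take a phase in which the first position is a casualty of neither exchange. If a value is firm at a non-casualty of the first exchange, then at least $6w/10$ non-casualties sent it. Hence the first position notes that value too. Every position that is a casualty of neither exchange thus adopts the first position's noted value, which is held from then on. ∎

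### C. Control Component

Suppose that each node's input is a vector of polynomial length. Let $\Phi$ be a polynomial-time map that takes a state of fixed polynomial length, together with the inputs of all nodes, to a new state.

**Proposition 2.** There are a distributed algorithm of polynomial complexity, integers $T,T_0=N^{O(1)}$, and random sequences $y[t],z[t]$ with the following property. For $t>T_0$, outside an event $F_t$ of order $N$:

(i) $y[t]=\Phi(y[t-T],z[t])$;

(ii) each entry of $z[t]$ lies between the least and greatest values of the corresponding input during slots $t-T_0,\dots,t$;

(iii) node $v$ has $y[t]$ in slot $t$, unless an event $F_{v,t}$ local at its home occurs.

The covers lie in slots $t-T_0,\dots,t$ and are time shifts of fixed covers.

*Proof:* A *record* consists of a state and the last $2n+1$ reported inputs of each node. A *stage* is the following procedure on all $n$ positions, and $T$ is its duration.

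1. In one exchange, each position sends its record and its host's input.
2. Each position forms a vector from the most frequent record and the input received from each home. The positions run AGREE on these vectors.
3. Each position adds the agreed inputs to the agreed record and drops the oldest. It computes the entrywise medians $z$ of the stored inputs and replaces the state $y$ by $\Phi(y,z)$.

A stage starts from the records output in the preceding slot. Define $y[t]$ and $z[t]$ from the most frequent record at the end of the stage that finishes in slot $t$.

Call a stage *good* if its first exchange is sound and the exceptional event of Lemma 2 does not occur. A good stage ends with a held record. If the next stage is good, it updates exactly that record. Its agreed input for $v$ is the true one unless the home of $v$ is a casualty of the first exchange.

Put $T_0=(2n+2)T$ and consider the stages ending at $t,t-T,t-2T,\dots$. Let $F_t$ be the event that one of the last $2n+2$ is not good, or that some home is a casualty of the first exchange in more than $n$ of the last $2n+1$. By Lemma 1(a) and (c), it has order $N$. Outside $F_t$, (i) holds. Also, a majority of each node's stored inputs are true, which gives (ii). For (iii), let $F_{v,t}$ be the event that the home of $v$ is a casualty of one of the last two exchanges. ∎

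The resulting failure probability $p^{\Omega(N)}$ for small $p$ has the best possible form, since all nodes fail together with probability $p^N$.

### D. Regeneration Component

A relay cannot store a long codeword by itself. Instead it hands each symbol, on arrival, to a group of nearby positions.

**Proposition 3.** Let $w$ be a power of two with $2\le w\le n$, let $f$ be a polynomial-time map from $w$ field symbols to $w$ field symbols, and let $i$ be a position. There is a procedure of cost $w^{O(1)}$, called a *regenerator*, with the following properties.

(i) The run labelled $t$ takes its $s$th input at position $i$ in slot $t+s$. It returns its $s$th output there in slot $t+s+\tau$. Here $1\le s\le w$, and $\tau=w^{O(1)}$ depends only on $w$.

(ii) With one run started per slot, a position sends at most $w^{\kappa_0}$ symbols per slot to each adjacent position, for a constant integer $\kappa_0$. Only the dyadic interval of $w$ positions containing $i$ is used.

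(iii) There are events $\mathrm{In}_t$ and $\mathrm{Out}_t$, local at $i$, whose covers are time shifts of fixed covers. For the run labelled $t$ there is a word $u$ such that $u_s$ is the $s$th input unless $\mathrm{In}_{t+s}$ occurs, and the $s$th output is $f(u)_s$ unless $\mathrm{Out}_{t+s+\tau}$ occurs.

*Proof:* An exchange followed by one idle slot is again an exchange as in Proposition 1, if the positions hit in that slot are counted as casualties.

The $s$th input is distributed by an exchange starting in slot $t+s$. It then passes through $w$ REFRESH operations, of which $w-s$ are followed by an idle slot. All inputs thus finish together. The positions run AGREE and apply $f$. The $s$th output passes through $w+1$ REFRESH operations, of which the first $s$ are followed by an idle slot. This gives (i) and (ii).

Say that the run *fails* if one of its exchanges is unsound or the exceptional event of Lemma 2 occurs. Failure is local at $i$ of order $w$. Let $\mathrm{In}_t$ be the event that $i$ is a casualty of the exchange starting in slot $t$. Let $\mathrm{Out}_t$ be the event that $i$ is a casualty of the exchange ending in slot $t$, or that one of the $w$ runs returning an output in that slot fails. Both are local at $i$.

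If the run does not fail, take $u$ to be the agreed vector. If it fails, all its Out events occur, and we take $u$ to be its input. ∎

## IV. Analysis

### A. Protected Queues

The dual congestion controller of [1], with parameter $K>0$, chooses $\mathbf X[t]$ to maximize $K\mathcal U(\mathbf X)-\langle\mathbf Q[t],\mathbf X\rangle$ over vectors with entries in $[0,M]$.

**Theorem 1.** For the model of Definitions 1–3, there are a constant $C$ and a distributed scheduling and routing algorithm of polynomial complexity with the following properties. Let $\eta>0$ satisfy $\theta:=1-Cp-\eta\ge0$. For every initial state and every adversary:

(i) If the arrivals are i.i.d. over time, independent of the faults, and have mean in $\theta\mathcal C$, then the queues are *stable*. That is, their time-averaged expected lengths are bounded.

(ii) If the arrivals are chosen by a fault-free dual congestion controller, then the queues are stable and
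$$\liminf_{t\to\infty}\ \mathcal U\Big(\frac1t\sum_{s<t}\mathbb E\,\mathbf X[s]\Big)\ge\mathcal U(\theta\mathbf x^\star)-\frac{C_{\mathcal G}}K,$$
where $C_{\mathcal G}$ depends only on the network and $M$.

*Proof:* Write $O_{\mathcal G}(1)$ for quantities bounded in terms of the network and $M$. Define
$$W_{uv}[t]=\max_d|Q_u^{(d)}[t]-Q_v^{(d)}[t]|,\qquad W^\star[t]=\max_{S\in\mathcal S}\sum_{l\in S}W_l[t].$$
The coloring gives $\sum_lW_l\le(\Delta+1)W^\star$. Also, $Q_v^{(d)}$ is at most the total weight of any path from $v$ to $d$. Hence
$$Q_v^{(d)}\le NW^\star,\qquad\langle\mathbf Q,\mathbf x\rangle\le W^\star\quad\text{for }\mathbf x\in\mathcal C.\tag{2}$$

Apply Proposition 2 with the configurations and queue lengths as inputs. The map $\Phi$ has three steps.

- **PICK:** Advance a counter that cycles through all $2^L$ sets of links.
- **COMPARE:** Keep the heavier of this set and the incumbent, using weights computed from $z[t]$. Infeasible sets are first replaced by the empty set.
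- **ROUTE:** On each chosen link, select the direction and destination with the largest differential backlog in $z[t]$.

Each node follows the instructions in its copy of $y[t]$.

Let $E_t=\bigcup_{0\le k<2^L}F_{t-kT}$. Since $L=O(N)$, this event has order $N$. Outside $E_t$, the last $2^L$ updates use the true configurations and queue lengths within $O_{\mathcal G}(1)$ of $\mathbf Q[t]$. One of them picks an allocation that is optimal for $\mathbf Q[t]$, and each comparison loses $O_{\mathcal G}(1)$. The instructions therefore have total differential backlog at least $W^\star[t]-O_{\mathcal G}(1)$.

Call a link *disturbed* if $E_t$ occurs, or if some endpoint $v$ of it or of an interfering link is faulty in slot $t$ or suffers $F_{v,t}$. By Lemma 1(d), this has probability $O(p)$. An undisturbed link follows its instruction, except possibly when the sending queue has fewer than $\Delta$ units.

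Let $\Psi[t]$ be the sum, over actual transfers, of the amount moved times its differential backlog. Then
$$\Psi[t]\ge W^\star[t]-2\sum_lW_l[t]\,\mathbf 1\{l\text{ is disturbed}\}-O_{\mathcal G}(1).$$
The disturbances in slot $t$ are independent of $\mathbf Q[t-T_1]$, where $T_1=T_0+2^LT+1$. Moreover, $|W_l[t]-W_l[t-T_1]|=O_{\mathcal G}(1)$. So, for a suitable $C$ and all $t>T_1$,
$$\mathbb E\,\Psi[t]\ge(1-Cp)\,\mathbb EW^\star[t]-O_{\mathcal G}(1).$$

The rest is the usual drift argument [2], [24]. The drift $\Lambda_t=\frac12\mathbb E\big(\|\mathbf Q[t+1]\|^2-\|\mathbf Q[t]\|^2\big)$ satisfies
$$\Lambda_t\le\mathbb E\langle\mathbf Q[t],\mathbf X[t]\rangle-(\theta+\eta)\mathbb EW^\star[t]+C_{\mathcal G}.$$
In case (i), (2) gives $\Lambda_t\le C_{\mathcal G}-\eta\,\mathbb EW^\star[t]$. In case (ii), comparing $\mathbf X[t]$ with $\theta\mathbf x^\star$ gives
$$\Lambda_t\le K\big(\mathbb E\,\mathcal U(\mathbf X[t])-\mathcal U(\theta\mathbf x^\star)\big)+C_{\mathcal G}-\eta\,\mathbb EW^\star[t].$$
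Sum over $t$. Stability follows from (2) and the boundedness of $\mathcal U(\mathbf X[t])$. The utility bound follows from Jensen's inequality. ∎

A loss of order $p$ is unavoidable even on a single link, because a faulty node may stay silent.

### B. The Unprotected Network

We now come to the main result.

**Theorem 2 (Threshold theorem).** Consider the model of Definitions 1, 2 and 4. Let the utilities be piecewise linear, with rational descriptions of total length $O(N^\beta)$ for a fixed $\beta$. Each utility is a constant input to its source and is unknown when the network is configured. Constants may depend on this length bound and on $\Delta$.

There is a constant $c$ such that, for all $\varepsilon,\zeta\in(0,\frac12]$ and all $B\ge(N/(\varepsilon\zeta))^c$, some distributed algorithm of complexity polynomial in $N$ and $B$ has the following property. If
$$p\le\varepsilon^c,$$
then, for every initial state and every adversary, from slot $2^{O(N)}$ onward every flow $(v,d)$ is carried at rate
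$$(1-\varepsilon)\,x_v^{\star(d)}-\zeta$$
with error $\varepsilon$ and delay $N^{O(1)}$. Here $\mathbf x^\star$ is one fixed fair allocation.

A regenerator spends polynomially many transmissions on each symbol that it handles. Large regenerators must therefore be used rarely, with smaller ones protecting the data in between. The errors that they face are correlated, because the relays learn their instructions through the same faulty network.

*Proof:* **Step 1: The plan.** A *plan* consists of a fair allocation, a routing of each flow on at most $L$ simple paths, and at most $L+1$ feasible allocations with time shares that realize the link loads.

We use the following facts from [25, Ch. 6]. Given an exact linear optimization oracle for a rational polytope, separation over it takes polynomial time and polynomially many oracle calls, and conversely. With the same resources, a rational point of an $L$-dimensional polytope can be written as a convex combination of at most $L+1$ vertices.

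Finding $\mathbf x^\star$ is a linear program whose only implicit constraint is that the link loads lie in $\mathrm{Conv}(\mathcal S)$. We can optimize over that polytope by picking and comparing all $2^L$ sets. A deterministic machine therefore computes a plan from the utilities and configurations in polynomial space and at most $P=2^{O(N)}$ steps.

In Proposition 2, let $\Phi$ execute one step of this machine and advance a counter modulo $P$. When the counter wraps around, $\Phi$ publishes the result and restarts the machine on $z[t]$. The inputs are constant, so $z[t]$ is exact outside $F_t$. After $2P$ correct updates from any state, the published plan is the right one.

The union of $2P$ events of order $N$ has order $N$. Thus, for $t>T_0+2PT$, the event
$$J_{v,t}=\{v\text{ is faulty or lacks the right plan in slot }t\}\tag{3}$$
is local at the home of $v$. Its cover is a time shift of a fixed cover.

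**Step 2: The code.** Put $\kappa=\kappa_0+2$ and $\rho=4(\kappa+2)$. Let $w_0=1$, let $w_1$ be the least power of 16 above $C_1\varepsilon^{-4}$ for a large constant $C_1$, and let $w_j=w_{j-1}^\rho$ for $j\ge2$. Define
$$h_j=w_j^\kappa,\quad V_j=w_jh_j\quad(j\ge0),\qquad m_j=\frac{w_j}{w_{j-1}},\quad d_j=\frac{m_j}{w_j^{1/4}}\quad(j\ge1).$$
Let $R$ be the largest index with $h_R\le N$.

A *level-0 block* is one symbol, and is always a codeword. For $1\le j\le R$, a *level-$j$ block* consists of $m_j$ consecutive level-$(j-1)$ blocks. It is a *codeword* if these sub-blocks are codewords and, coordinate by coordinate, they form words of a systematic Reed–Solomon code with $2d_j$ parity symbols. The fraction of information symbols in a level-$R$ block is
$$\prod_{j=1}^R\big(1-2w_j^{-1/4}\big)\ge1-\varepsilon/2.\tag{4}$$

Two *level-$j$ operations* act on a block whose sub-blocks are codewords.

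- **ENCODE** recomputes the $2d_j$ parity sub-blocks. By linearity, the result is a codeword.
- **CORRECT** returns the codeword that differs from the block in at most $d_j$ sub-blocks, if there is one. Otherwise it applies ENCODE.

Both take polynomial time, by Reed–Solomon decoding in each coordinate. ENCODE never changes an information symbol.

**Step 3: Forwarding.** A *channel* along a path uses one mini-slot per slot on each of its links. A *bundle* consists of $w_R$ channels along one path, and has a *phase* $\phi\in\{0,\dots,h_R-1\}$. In each slot $t$ the bundle begins a new level-$R$ block, whose $s$th symbol enters channel $s$ in slot $t+s$. Information channels are connected to ports. The other channels start with zeros.

At the $r$th intermediate node of the path, let $j\le R$ be the largest index for which $h_j$ divides $r-\phi$.

- If $j=0$, each symbol is forwarded in the slot after it arrives.
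- If $j\ge1$, each level-$j$ block is fed instead to a regenerator of size $w_j$ at the node's home. The regenerator applies the operations of levels $1,\dots,j$ in order, and its outputs are forwarded as they emerge.

On each bundle, the first operation of each level is ENCODE and the later ones are CORRECT. Thus there are at most $j+1\le w_j$ types of regenerator of size $w_j$. Consecutive symbols of a block stay one slot apart, and the total delay is $N^{O(1)}$. The source and destination do no coding.

A *trunk* consists of $h_R$ bundles along one path, one of each phase. It has $V_R\le N^2$ channels. Using all phases spreads the regeneration work evenly: at any one node, a trunk needs at most $(h_R/h_j)(w_R/w_j)=V_R/V_j$ regenerators of size $w_j$.

**Step 4: Bandwidth.** A node relays at most $\Delta B/V_R$ trunks. It therefore suffices to give every position $\lfloor\Delta B/V_j\rfloor$ regenerators of each type of size $w_j$. These run permanently and do not depend on the plan. The plan only says which channels are connected to them.

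The walk crosses a link at most twice, and each crossing serves the size-$w_j$ regenerators of at most $w_j$ positions. The load of the regenerators on a link, in each direction, is thus at most
$$\sum_{j\ge1}2\cdot w_j\cdot w_j\cdot\frac{\Delta B}{V_j}\cdot w_j^{\kappa_0}=\sum_{j\ge1}\frac{2\Delta B}{w_j}\le\frac{4\Delta B}{w_1}.$$
The controller adds $N^{O(1)}$ symbols. We serve all this traffic in fixed mini-slots, one color and direction at a time. For large $C_1$ and $c$, this leaves $B'\ge(1-\varepsilon/2)B$ mini-slots for data. A non-faulty node never sends data in the fixed mini-slots, whatever plan it has.

An allocation with time share $\alpha$ gets $\lfloor\alpha B'\rfloor$ mini-slots. A link with planned load $\lambda$ then has at least $\lambda B'-L-1$ of them. A path with planned rate $x$ gets
$$\max\{0,\lfloor(xB'-L-1)/V_R\rfloor\}$$
trunks, and these fit on every link. Every node derives the assignment of channels to mini-slots from its copy of the plan, by one fixed rule.

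Flow $(v,d)$ receives at least $x_v^{\star(d)}B'-L(L+1+N^2)$ channels. By (4) and the lower bound on $B$, at least $((1-\varepsilon)x_v^{\star(d)}-\zeta)B$ of them carry information. It remains to bound the error.

**Step 5: Segments.** Fix a bundle and one level-$R$ block sent on it. By Proposition 3(iii), we may regard every regenerator as exact, charging its input errors to the preceding hop and its output errors to the following hop.

A symbol that crosses a link in slot $t$ can then change on that hop only if one of these events occurs:

- $J_{v,t}$ or $J_{v,t+1}$, for an endpoint $v$ of the link or of an interfering link;
- $\mathrm{Out}_t$ at the sender's regenerator, if there is one;
- $\mathrm{In}_{t+1}$ at the receiver's regenerator, if there is one.

These are $O(1)$ events, each local at the home of one of the nodes just listed. A *level-0 segment* is one symbol on one hop. It is *bad* if some member of one of these covers is entirely hit.

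For $j\ge1$, a *level-$j$ segment* is one level-$j$ block over the $h_j$ hops between two consecutive level-$j$ operations. It contains $V_j$ level-0 segments. It is *bad* if more than $d_j$ of its level-$(j-1)$ segments are bad.

A block enters each segment as a codeword. If the segment is not bad, the level-$j$ operation at its end restores that codeword. Indeed, by induction on $j$, all but at most $d_j$ sub-blocks reach that operation unchanged.

**Lemma 3.** For a large enough $c$ and $p\le\varepsilon^c$, every level-$j$ segment is bad with probability at most $V_{j+1}^{-2}$.

*Proof:* For $j=0$, the probability is $O(p)$ and $V_1=\varepsilon^{-O(1)}$, so the claim holds.

For the inductive step, define *$k$-bad* in the same way as bad, but using only cover members with at most $k$ points. A $k$-bad segment is bad. We claim that, for some constant $C_2\ge2$ and all $k\ge1$:

1. whether a level-0 segment is $k$-bad depends on at most $C_2^k$ fault variables;
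2. each fault variable is involved in this way for at most $C_2^k$ level-0 segments of our block.

By (1), a cover has at most $C^k$ members of size at most $k$, which gives the first statement. For the second, fix a point $(i,t)$. By locality, it can lie in such a member only if the corresponding home is within $Ck$ positions of $i$. The path is simple and the degrees are bounded, so this leaves $O(k)$ hops. On a given hop, the covers for different symbols are distinct time shifts of one another. At most $O(kC^k)$ shifts can place a small member on $(i,t)$. Finally, a fault variable hits at most $D$ points. This proves the claim.

Fix a level-$j$ segment with $j\ge1$, and take $k=\lfloor\log w_j/(8\log C_2)\rfloor$. For large $C_1$, we have $k\ge1$. Each level-$(j-1)$ segment shares its variables with at most
$$V_{j-1}C_2^{2k}\le w_{j-1}^{\kappa+1}w_j^{1/4}\le\frac{w_j^{1/2}}{w_{j-1}}=\frac{d_j}{w_j^{1/4}}$$
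such segments, counting itself. Among more than $d_j$ of them, we can therefore greedily choose $g:=2\rho+1\le w_j^{1/4}$ with pairwise disjoint sets of variables. The events that these are $k$-bad are independent.

So, if our segment is bad, either a cover member with more than $k$ points is entirely hit, or $g$ independent sub-segments are $k$-bad. By Lemma 1(d) and the inductive hypothesis, the probability is at most
$$O(V_j)\,(C'p)^{(k+1)/D}+V_j^{\,g}\big(V_j^{-2}\big)^g.$$
The second term is at most $\frac12V_j^{-2\rho}$. Since $k+1\ge\log w_j/(8\log C_2)$, the same is true of the first once $p$ is below a constant. As $V_{j+1}=V_j^\rho$, the induction is complete. ∎

**Step 6: End-to-end error.** Fix an information symbol. The segments containing it that lie in no higher-level segment partition its route. We call them *maximal*.

Where a maximal level-$j$ segment ends, any operation of level above $j$ must be the first of its level. Otherwise a higher-level segment would end there and contain it. Such an operation is an ENCODE and leaves our symbol unchanged. Hence the symbol arrives intact if none of its maximal segments is bad.

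A maximal level-$j$ segment lies before the first operation of level $j+1$ or after the last one. Each of these stretches has at most $h_{j+1}$ hops. If there is no such operation, the whole path has at most $h_{j+1}$ hops; for $j=R$ this follows from $h_{R+1}>N$. By Lemma 3, the error probability is at most
$$\sum_{j=0}^R2h_{j+1}V_{j+1}^{-2}\le\frac4{w_1}\le\varepsilon.$$
This proves Theorem 2. ∎

*Remark 1:* Take the utilities $\min(x,\lambda_v^{(d)})$. Theorem 2 then applies to every demand vector $\boldsymbol\lambda\in\mathcal C$ whose description meets the length bound. The whole capacity region is therefore approached at a fault rate that does not depend on the size or diameter of the network.

*Remark 2:* The exponential transient comes only from the search in Step 1. If maximum-weight allocations can be found in polynomial time, as under primary interference, the same proof gives a polynomial transient.

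## V. Algorithm Design

It remains to prove Proposition 1. We first give an exchange with the required reliability and exponential cost. We then reduce the cost, losing only a constant factor in Definition 5. Two reductions suffice. Here the positions are numbered $1,\dots,w$.

### A. FLOOD Algorithm

Let $\Gamma=\{0,\dots,w\}^2$. A *monotone path* goes from $(0,0)$ to $(w,w)$ by unit steps east or north. A subset of $\Gamma$ is *anchored* if it contains $(0,0)$ or $(w,w)$ and is connected when diagonal neighbors count as adjacent. The next lemma is a Peierls contour argument.

**Lemma 4.** If $Z\subseteq\Gamma$ meets every monotone path, then some anchored set $H$ has $|H\cap Z|\ge|H|/8$.

*Proof:* If $(0,0)\in Z$, take $H=\{(0,0)\}$. Otherwise let $Y$ be the set reachable from $(0,0)$ by east and north steps that avoid $Z$. Let $Y'$ be the component of $(w,w)$ in $\Gamma\setminus Y$, under ordinary grid adjacency.

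Both $Y'$ and its complement are connected, so the edges between them form a minimal cut. Each of these edges joins $Y$ to $Y'$. By planar duality, they are the edges crossed by a simple dual path. This path starts just outside the left or top side and ends just outside the bottom or right side, with $Y$ on its right. Let $\ell$ be its length.

In coordinates $(a,b)$, the quantity $a-b$ is negative at the start of the dual path and positive at its end. Hence more than half of its steps go east or south. Such a step crosses an edge that leads north or east from $Y$ into $Y'$, so the head of that edge is in $Z$. A grid point is the head of at most two edges. We obtain at least $\ell/4$ points of $Z$.

The endpoints in $Y'$ of the crossed edges number at most $\ell$. They are connected under diagonal adjacency, because consecutive edges share a face. Also, $|a-b|\le\ell$ at the start of the dual path. Adding at most $\ell$ points of the left or top side thus joins these endpoints to $(0,0)$ or $(w,w)$. The resulting set $H$ has at most $2\ell$ points. ∎

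Call $Z\subseteq\Gamma$ *light* if $|H\cap Z|<|H|/16$ for every anchored $H$. By Lemma 4, the union of two light sets misses some monotone path.

**Lemma 5.** There is an exchange of cost $2^{O(w^2)}$ for which "$i$ is a casualty" is local at $i$.

*Proof:* Let $\pi:\mathbb Z\to\{1,\dots,w\}$ have period $2w$ and take the values $1,\dots,w,w,\dots,1$ on $1,\dots,2w$. For a sender $i$ and a receiver $j$, map $\Gamma$ to (position, step) pairs by
$$(a,b)\mapsto\Big(\pi\Big(i+\Big\lfloor\frac{a-b}2+\frac{(a+b)(j-i)}{2w}\Big\rfloor\Big),\ a+b\Big).$$
The two corners go to $(i,0)$ and $(j,2w)$. A unit step changes the position by at most one. For fixed $a+b$, the arguments of $\pi$ are at most $w+1$ distinct consecutive integers. The map is therefore at most two-to-one.

The sender's symbol is forwarded separately along the image of every monotone path. The receiver searches for a light set $Z$ and a symbol $\sigma$ such that all paths avoiding $Z$ delivered $\sigma$. It outputs the first such $\sigma$, or a default if there is none. The cost for all pairs is $2^{O(w^2)}$.

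Let $Z_0$ be the preimage of the hit points, and suppose that it is light. Then the true symbol passes the receiver's test. Any other successful pair $(Z,\sigma)$ also gives the true symbol, since some path avoids $Z\cup Z_0$.

Say that two points are *close* if they differ by at most 2 in each coordinate. Declare $i$ a casualty if $(i,0)$ or $(i,2w)$ lies in a set of points of the run that is connected under closeness and of which at least a $1/32$ fraction is hit. If $Z_0$ is not light, the image of a violating anchored set is such a set. So $i$ or $j$ is then a casualty.

For the cover, take all subsets that contain at least a $1/32$ fraction of such a connected set. A member with $k$ points lies in a connected set of at most $32k$ points through $(i,0)$ or $(i,2w)$. It is thus within $64k$ positions of $i$. The closeness graph has degree at most 24, so there are $2^{O(k)}$ such members. Hence (1) holds for a large constant $C$. ∎

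### B. BLOCK Algorithm

**Lemma 6.** Suppose that exchanges with local casualty events exist for all powers of two, with non-decreasing cost $f$. Then they exist for $w\ge16$ with cost $w^{O(1)}f(8\log_2w)$.

*Proof:* Let $s$ be the least power of two with $s\ge\log_2w$. Divide the positions into $m=w/s\ge4$ *groups* of $s$ consecutive positions. Give each group a *window* of four consecutive groups that includes it and its neighbors.

In each *round*, every group *owns* one run of the given exchange on its window. The symbol sent by a position is its entire contents. A run is *broken* if it has at least $s/4$ casualties.

In an initial round, the members of each group learn one another's inputs. There follow $2w+1$ *periods* of $m$ rounds each. For every pair $(i,j)$, we keep $2w+1$ copies of the input of $i$. Copy $r$ stays with the group of $i$ until period $r$. During that period it moves one group per round to the group of $j$, where it remains.

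In every round, each member of the group due to keep a copy reads it from the run that its own group owns. It takes the most frequent value among those sent by the members of the group that kept the copy before. At the end, $j$ outputs the most frequent of the $2w+1$ copies.

Suppose that $i$ is not a casualty of its group's first run, and that a copy has so far passed through no broken run. Then every member of its current group has the true value, except for casualties of the latest run. This follows by induction: the casualties of two unbroken runs make up less than half of a group.

Declare $i$ a casualty of the new exchange if any of the following holds:

1. it is a casualty of the first or last run owned by its group;
2. some run owned by its group is broken;
3. more than $w$ periods contain a broken run.

If neither $i$ nor $j$ is a casualty, at least $w+1$ copies pass through no broken run. So the output of $j$ is correct.

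The first event is local at $i$ by hypothesis. By Lemma 1(b), the event that a given run is broken is local of order $s$ throughout its window. There are $2^{O(s)}$ runs in all. By Lemma 1(a), the second event is local at $i$, and the event that a given period contains a broken run has a cover. Periods occupy disjoint slots. By Lemma 1(c), the third event has order $w$, so it is local at every position.

There are $w^{O(1)}$ rounds and copies, and each position lies in $O(1)$ windows. Since $4s\le8\log_2w$, the cost is as claimed. ∎

*Proof of Proposition 1:* Use FLOOD whenever $w<16$. Applying Lemma 6 to Lemma 5 gives cost $2^{O(\log^2w)}$. Applying it once more gives cost
$$w^{O(1)}2^{O((\log\log w)^2)}=w^{O(1)}.\qquad∎$$

## VI. Conclusions

We have shown that, on static networks of bounded node and interference degree, the node reliability needed for near-optimal cross-layer control does not grow with the network. With protected queues and fault-free congestion control, faults at rate $p$ cost a fraction $O(p)$ of the capacity region. With polynomially long slots and piecewise linear utilities, a fault rate of $\varepsilon^{O(1)}$ allows a $1-\varepsilon$ fraction of every fair rate, up to rounding. No writable memory needs to be protected.

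These are feasibility results. Our thresholds are very small, our polynomials have high degree, and the transient is exponential in general. We also rely on slot synchrony and on a configuration computed once without faults. It remains open whether that configuration can itself be found under continuing faults, and whether Theorem 2 holds with a bounded number of symbols per slot.

## Appendix

*Proof of Lemma 1:* We use one observation repeatedly. Suppose that a family satisfies $\sum_AC^{-|A|}\le2^{as}$ and that all its members have $|A|\ge s/C$. Then it satisfies (1) with $2^{aC}C$ in place of $C$. Increasing $C$ preserves the size and locality conditions.

(a) Take the union of the covers and apply the observation.

(b) For each $E_i$ that occurs, choose an entirely hit member $A_i$ of its cover. Go through these sets in decreasing order of size. Keep $i$ if the interval $[i-C|A_i|,\,i+C|A_i|]$ is disjoint from the intervals already kept.

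The kept sets are pairwise disjoint. Every index whose event occurs is within $2C|A_i|$ of some kept $i$. Hence
$$s/20\le\sum_{i\text{ kept}}(4C|A_i|+1)\le5C\sum_{i\text{ kept}}|A_i|.$$

Consider all disjoint unions that take at most one member from each cover and have at least $s/(100C)$ points. One of them is entirely hit. By (1), their total weight $\sum_AC^{-|A|}$ is at most $2^s$. Each such union $A$ lies within $C|A|+s\le101C|A|$ positions of every position of $I$. The observation completes the proof.

(c) Take all unions of one member from each of $\lceil h/2\rceil$ of the covers. The members in a union are disjoint. So each union has at least $h/2$ points, and the total weight is at most $2^h$. Apply the observation.

(d) If $A$ is entirely hit, choose a responsible fault for each of its points. There are at most $D^{|A|}$ choices, and each involves at least $\lceil|A|/D\rceil$ distinct faults. With $C'=(CD)^D$,
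$$\mathbb P(A\text{ is entirely hit})\le D^{|A|}p^{\lceil|A|/D\rceil}\le C^{-|A|}(C'p)^{\lceil|A|/D\rceil}.$$
Sum over the members with $|A|\ge k$ and use (1). ∎
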